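# Sharp Convergence Conditions for a Simulated Annealing Algorithm with Record-Dependent Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simulated annealing algorithm analysed by Locatelli (2000), whose temperature is $\alpha[f(Y_k)-f_k^*+t_k]^g$, where $f_k^*$ is the record value and $t_k\downarrow0$. The objective is continuous on a convex body, and candidates have a density bounded above and below on a ball of radius $R$. Suppose first that the global minimizer is unique, or that the minimizers form a null set and the candidate distribution depends only on the current point. Then the algorithm converges for all sufficiently slow $\{t_k\}$ if and only if an explicit integral diverges. Suppose next that $g>1$ and that $f$ has modulus of continuity $o(|\log r|^{-1/(g-1)})$, with arbitrary minimizers and possibly history-dependent candidates. Then $t_k=[\kappa\alpha(g-1)\log k]^{-1/(g-1)}$ gives convergence for every $\kappa<1$, while for $\kappa>1$ any nonglobal local minimum at scale $R$ can trap the algorithm. In the condition on the modulus, $o$ cannot be replaced by $O$.

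**Key words:** Simulated annealing; Continuous global optimization; Cooling schedule; Integral test

## 1. Introduction

We consider the problem of approximating $f^*=\min_{x\in X}f(x)$, $X\subset\mathbb R^d$, by the following algorithm.

1. Take a possibly random point $Y_1\in X$ and set $k=1$.
2. Draw a candidate $X_{k+1}$ within distance $R$ of $Y_k$.
3. If $X_{k+1}\in X$, accept it as $Y_{k+1}$ with probability $\min\{1,\exp(-[f(X_{k+1})-f(Y_k)]/c_k)\}$. If it is infeasible or rejected, set $Y_{k+1}=Y_k$.
4. Increase $k$ and return to Step 2.

The temperature is
$$c_k=\alpha[f(Y_k)-\hat f_k]^g,\qquad \hat f_k=f_k^*-t_k,\qquad f_k^*=\min_{h\le k}f(Y_h),\tag{1}$$
where $\alpha,g>0$ and $\{t_k\}$ is a deterministic positive nonincreasing sequence tending to $0$. Temperatures of this kind go back to Bohachevsky, Johnson and Stein [1]. With $B_\epsilon=\{x\in X:f(x)\le f^*+\epsilon\}$, convergence means
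$$\lim_{k\to\infty}P[Y_k\in B_\epsilon]=1\quad\text{for all }\epsilon>0.\tag{2}$$

Locatelli [8, Theorem 2] proved (2) under Assumptions 1 and 2 below and three further hypotheses. The first is that the global minimizers are finitely many. The second is that, for some $\delta>0$,
$$m(B_{\epsilon+\epsilon^{g-\delta}}\setminus B_\epsilon)+e^{-1/(\alpha\epsilon^\delta)}=o(s_0(\epsilon))\quad\text{as }\epsilon\to0,\tag{3}$$
where $m$ is Lebesgue measure and $s_0(\epsilon)$ is the least measure of a component of $B_\epsilon$ containing a minimizer. The third is that, with $\Delta F=\max_Xf-f^*$,
$$t_k^g\log k\ge(\lfloor4\operatorname{diam}(X)/R\rfloor+1)\,\Delta F/\alpha.\tag{4}$$
To our knowledge this is still the best convergence theorem for (1).

Related results concern other algorithms. On finite sets, Hajek [7] showed that the critical cooling constant is the depth of the deepest nonglobal local minimum. A temperature that grows with the function value can reduce this depth. This was shown for diffusions by Fang, Qian and Gong [6], who also proposed tuning by the running minimum, and for kinetic diffusions and finite Metropolis chains by Choi [3, 4]. Catoni's energy transformation [2] is a similar idea. These analyses use an explicit invariant measure, which is not available here. Hitting times when $f^*$ is known are treated in [9]. In [10], an error probability $O(k^{-1/3}\log k)$ is obtained with a heavy-tailed acceptance function and candidates supported on all of $X$.

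Under the same two basic assumptions we prove the following.

- Theorem 1 contains the theorem of [8]. It drops the finiteness hypothesis, weakens (3), and replaces (4) by $\limsup t_k^g\log k>0$.
- Theorem 2 replaces (3) by a necessary and sufficient condition. It applies when the minimizer is unique, and also when the minimizers form a null set and the candidate distribution depends only on the current point. For a unique nondegenerate minimizer, the admissible exponents are exactly $g\ge1$.
- Theorem 4 treats $g>1$ under a logarithmic modulus of continuity, with no hypothesis on the minimizers. It identifies the critical sequence $\{t_k\}$, which has order $(\log k)^{-1/(g-1)}$ and a constant independent of the problem. Below this threshold it gives the exact exponent of the error probability for small $\epsilon$, and this exponent can be arbitrarily close to $1$.

Section 2 discusses the assumptions, Section 3 proves Theorems 1 and 2, and Section 4 treats the critical sequence. The auxiliary results are proved in the Appendix.

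## 2. The assumptions

We normalize $f^*=0$ and $m(X)=1$, and take $R\le\operatorname{diam}(X)$ without loss of generality. Write $X^*$ for the set of global minimizers, $S(x,r)=\{y\in X:\|y-x\|\le r\}$, and $\mathcal F_k$ for the history up to the choice of $Y_k$.

**ASSUMPTION 1.** *$X$ is a compact convex set with nonempty interior, and $f$ is continuous and not constant.*

**ASSUMPTION 2.** *There are constants $0<q\le1\le Q$ such that, for all $k$ and all Borel sets $C\subseteq S(Y_k,R)$,*
$$q\,m(C)\le P[X_{k+1}\in C\mid\mathcal F_k]\le Q\,m(C).$$

Both are in force throughout. We call the candidates *stationary* if their conditional law is $D(\cdot;Y_k)$ for a fixed kernel $D$.

Let $\omega$ be the modulus of continuity of $f$, and put
$$\rho(\delta)=\max\{r\le R/8:\omega(r)\le\delta\},\qquad \mu(\delta)=[\rho(\delta)/\operatorname{diam}(X)]^d.$$
Then $|f-f(z)|\le\delta$ on $S(z,\rho(\delta))$. Shrinking $X$ towards $z$ shows that $m(S(z,r))\ge[r/\operatorname{diam}(X)]^d$ for $r\le R$, so $m(S(z,\rho(\delta)))\ge\mu(\delta)$. We often use the following bound. If $C\subseteq S(Y_k,R)$ and $f\le f(Y_k)+\Delta$ on $C$, with $\Delta\ge0$, then
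$$P[Y_{k+1}\in C\mid\mathcal F_k]\ge q\,m(C)\,e^{-\Delta/c_k}.\tag{5}$$

Two quantities will replace (3). The first is
$$\mathcal I=\int_X\frac{m(dx)}{\Lambda(x)},\qquad\Lambda(x)=\int_{S(x,R)}\min\Big\{1,\exp\Big(-\frac{f(y)-f(x)}{\alpha f(x)^g}\Big)\Big\}\,m(dy),$$
with $\Lambda=0$ on $X^*$. It is used only when $m(X^*)=0$. Up to the factors $q$ and $Q$, $\Lambda(x)$ is the probability of moving from $x$ when $\hat f_k=f^*$. It is bounded away from $0$ outside each $B_\epsilon$.

For the second, put
$$s(\epsilon)=\inf_{z\in X^*}m(B_\epsilon\cap S(z,R/2)),\qquad\nu(\epsilon)=\int_{X\setminus B_\epsilon}e^{-(f-\epsilon)/(\alpha\epsilon^g)}\,dm,$$
$$\sigma_n=\sup\{s(\epsilon):0<\epsilon\le\Delta F/2,\ \nu(\epsilon)\le1/n\}.$$
Note that $s(\epsilon)\ge\mu(\epsilon)$ and that $\sigma_n$ is nonincreasing. Moreover, $\nu(\epsilon)\to0$ as $\epsilon\to0$, while $\nu$ is bounded away from $0$ on each interval $[\epsilon,\Delta F/2]$.

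**OBSERVATION 1.** *We have $\sum_n\sigma_n=\infty$ in each of the following cases.*

(a) *$\liminf_{\epsilon\to0}\nu(\epsilon)/s(\epsilon)<\infty$. In particular, this holds if $X^*$ is finite and (3) holds.*

(b) *The global minimizer is unique and $\mathcal I=\infty$.*

*Proof.* (a) Taking $n=\lfloor1/\nu(\epsilon)\rfloor$ gives $\limsup n\sigma_n>0$, which is impossible for a summable nonincreasing sequence. The left side of (3) bounds $\nu(\epsilon)$ from above, and $s_0(\epsilon)\le s(\epsilon)$ for small $\epsilon$ when $X^*$ is finite.

(b) Take $b\le\Delta F$ with $B_b\subseteq S(x^*,R/2)$, where $x^*$ is the minimizer. If $f(x)=\epsilon\in(0,b]$, then $B_b\subseteq S(x,R)$. With $E=e^{-(b-\epsilon)/(\alpha\epsilon^g)}$, we therefore have $\nu(\epsilon)\le\Lambda(x)+E$ and $\Lambda(x)\ge m(B_b)E$. Hence $\nu(f(x))\le C\Lambda(x)$ for a constant $C$. Since $s(\epsilon)=m(B_\epsilon)$ for $\epsilon\le b$, the set $\{x\in B_{b/2}:\Lambda(x)\le1/(Cn)\}$ has measure at most $\sigma_n$. Thus $\int_{B_{b/2}}dm/\Lambda\le C(1+\sum_n\sigma_n)$. ∎

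The next assumption is needed only in Section 4. For $g>1$, every Hölder continuous function satisfies it.

**ASSUMPTION 3.** *$g>1$ and $\omega(r)=o(|\log r|^{-1/(g-1)})$ as $r\to0$.*

For $g>1$ we define
$$\lambda(t)=\int_t^\infty\frac{dw}{\alpha w^g}=\frac{t^{1-g}}{\alpha(g-1)}.$$
Since $\omega(\rho(\delta))=\delta$ for small $\delta$, Assumption 3 gives
$$\log(1/\mu(\delta))=o(\lambda(\delta))\quad\text{as }\delta\to0.\tag{6}$$

**OBSERVATION 2.** *Let $m(X^*)=0$.*

(a) *If $f$ is Hölder continuous and $g\ge1$, then $\mathcal I=\infty$.*

(b) *If the minimizer is unique, $m(B_\epsilon)$ has exact order $\epsilon^p$ for some $p>0$, and $g<1$, then $\mathcal I<\infty$.*

(c) *Let $g>1$, $X=[0,1]$, $R=1$ and $0<\beta<1$. Define $f(0)=0$ and $\lambda(f(x))=\beta\log(e/x)$ for $x>0$. Then $\omega(r)=O(|\log r|^{-1/(g-1)})$ and $\mathcal I<\infty$.*

*Proof.* (a) Let $V(\epsilon)=m(B_\epsilon)$. Since $V\ge\mu$, there is $p$ with $V(\epsilon)/\epsilon^p\to\infty$ as $\epsilon\to0$. Let $\epsilon_i$ maximize $V(w)/w^p$ over $w\ge1/i$. Then $\epsilon_i\to0$. For $\epsilon_i\le1$ and $x\in B_{\epsilon_i}$,
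$$\Lambda(x)\le\int_0^\infty e^{-r}V(\epsilon_i(1+\alpha r))\,dr\le V(\epsilon_i)\int_0^\infty e^{-r}(1+\alpha r)^p\,dr.$$
So $\int_{B_{\epsilon_i}}dm/\Lambda$ stays away from $0$ although $m(B_{\epsilon_i})\to0$. Hence $1/\Lambda$ is not integrable.

(b) If $f(x)=\epsilon$ is small, then $\Lambda(x)\ge e^{-1/\alpha}m(B_{\epsilon^g})$. The set $\{2^{-i-1}<f\le2^{-i}\}$ therefore contributes $O(2^{-ip(1-g)})$ to $\mathcal I$.

(c) The function $f$ is increasing, concave near $0$ and Lipschitz away from $0$, so $\omega(r)=O(f(r))$. Put $w=\log(e/x)$ and $y=xe^{\sqrt w}$. As $x\to0$, we have $f(y)/f(x)\to1$, and so
$$\frac{f(y)-f(x)}{\alpha f(x)^g}\le(1+o(1))[\lambda(f(x))-\lambda(f(y))]=(\beta+o(1))\sqrt w.$$
Integrating over $[0,y]$ gives $\Lambda(x)\ge x\,e^{(1-\beta-o(1))\sqrt w}$. Since $|dx|/x=|dw|$, the integral $\mathcal I$ converges. ∎

## 3. Convergence in probability

Let $N=\lceil2\operatorname{diam}(X)/R\rceil+1$. In place of (4) we require only
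$$\limsup_{k\to\infty}t_k^g\log k>0.\tag{7}$$
Three lemmas are needed, proved in Appendices A and B. The first concerns the record.

**LEMMA 1.** *For every $\delta>0$ there is $\gamma_\delta>0$, independent of $\{t_k\}$, such that*
$$P[f_k^*>\delta]\le\big(1-\gamma_\delta e^{-3N\delta/(\alpha t_k^g)}\big)^{\lfloor(k-1)/(2N)\rfloor}.$$
*In particular, (7) implies that $f_k^*\to0$ almost surely.*

The second is a variant of [8, Lemma 2].

**LEMMA 2.** *For every small $b>0$ there is $\gamma>0$ with the following property. If $f_k^*\le b/2$ and $0<\epsilon\le b$, then, given $\mathcal F_k$, the set $B_\epsilon$ is visited during $[k,k+N]$ with probability at least $\gamma s(\epsilon)$.*

For stationary candidates, let $P_0$ be the transition kernel obtained with temperature $\alpha f(x)^g$ at $x$, where the points of $X^*$ are absorbing.

**LEMMA 3.** *If the candidates are stationary, $m(X^*)=0$ and $\mathcal I=\infty$, then $\sup_xP_0^n(x,X\setminus B_b)\to0$ for every $b>0$.*

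**THEOREM 1.** *Let Assumptions 1 and 2 hold. If $\sum_n\sigma_n=\infty$ and (7) holds, then (2) holds for every starting point.*

*Proof.* Fix a small $b$ and a positive integer $A$. Choose $\epsilon_n\le\Delta F/2$ with $\nu(\epsilon_n)\le1/(An)$ and $s(\epsilon_n)\ge\sigma_{An}/2$. Then $\epsilon_n\le b$ for all $n\ge n_0$, say.

Fix $n_1>n_0$. Call $n\in[n_0,n_1]$ successful if $B_{\epsilon_n}$ is visited during $[k-(n+1)N,\,k-nN]$. By Lemmas 1 and 2, as $k\to\infty$ the probability that no $n$ is successful is at most
$$\prod_{n=n_0}^{n_1}(1-\gamma\sigma_{An}/2)+o(1).$$

The probability of leaving $B_\epsilon$ in one step at time $h$ is at most
$$Q\int_{X\setminus B_\epsilon}e^{-(f-\epsilon)/(\alpha(\epsilon+t_h)^g)}\,dm,$$
which tends to $Q\nu(\epsilon)$ as $h\to\infty$. Condition on the history up to the earliest successful visit, and let $n$ be its index. For large $k$, the probability of leaving $B_{\epsilon_n}$ by time $k$ is then at most $(n+1)N\cdot2Q/(An)\le4NQ/A$.

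By monotonicity, $\sum_n\sigma_{An}=\infty$. Letting $k\to\infty$ and then $n_1\to\infty$ gives $\limsup_kP[Y_k\notin B_b]\le4NQ/A$, and $A$ is arbitrary. ∎

By Observation 1(a), this contains Theorem 2 of [8]. We now give the exact criterion.

**THEOREM 2.** *Let Assumptions 1 and 2 hold, and let $m(X^*)=0$.*

(a) *Suppose that the candidates are stationary or that the global minimizer is unique. If $\mathcal I=\infty$, then (2) holds for every starting point and every sequence satisfying (7).*

(b) *If $\mathcal I<\infty$, there is a sequence $\bar t_k\downarrow0$ such that (2) fails for every starting point whenever $t_k\ge\bar t_k$ for all $k$.*

*Proof.* (a) For a unique minimizer, apply Observation 1(b) and Theorem 1. Now let the candidates be stationary. By Lemma 1, $\hat f_h\to0$ almost surely.

We claim that the total variation distance between the conditional law of $Y_{h+1}$ and $P_0(Y_h,\cdot)$ tends to $0$ with $\hat f_h$, uniformly in $Y_h$. If $f(Y_h)\le\epsilon$ and $|\hat f_h|\le\epsilon$, both laws move with probability at most
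$$Q\int_X\min\{1,e^{-(f-\epsilon)/(\alpha(2\epsilon)^g)}\}\,dm,$$
which tends to $Q\,m(X^*)=0$ as $\epsilon\to0$. On $\{f>\epsilon\}$, the acceptance probabilities converge uniformly as $\hat f_h\to0$. This proves the claim.

Applying it to the last $n$ steps before time $k$, with $n$ fixed, we obtain
$$\limsup_kP[Y_k\notin B_b]\le\sup_xP_0^n(x,X\setminus B_b).$$
Lemma 3 now gives (2).

(b) Put $l=\lceil k/2\rceil$. For sequences with $t_k^g\ge1/\log(k+1)$, Lemma 1 shows that $P[f_l^*>\delta]\to0$ for each $\delta>0$, uniformly in the sequence and the starting point. Hence some $\delta_k\downarrow0$ satisfies $P[f_l^*>\delta_k]\to0$ with the same uniformity. Define
$$\bar t_k=\max\{\delta_k,[\log(k+1)]^{-1/g}\}.$$

If $t_k\ge\bar t_k$ for all $k$, the event $E=\{f_l^*\le t_k\}$ has probability tending to $1$. On $E$ we have $c_h\ge\alpha f(Y_h)^g$ for $l\le h\le k$, so a candidate is accepted at time $h$ with probability at least $q\Lambda(Y_h)$.

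Candidates in $S(Y_h,\rho(\alpha/2))$ show that this probability is also at least $q\mu(\alpha/2)(k+1)^{-1/2}$. Thus, with probability tending to $1$, some move is accepted between times $l$ and $k$. Decomposing according to the last such move gives
$$P[Y_k\in B_\epsilon]\le o(1)+Q\sum_{j\ge0}\int_{B_\epsilon}(1-q\Lambda)^j\,dm=o(1)+\frac Qq\int_{B_\epsilon}\frac{dm}\Lambda.$$
The last term is smaller than $1$ for small $\epsilon$. ∎

In the setting of (a), therefore, (2) holds for all sequences satisfying (4) if and only if $\mathcal I=\infty$. For a unique interior minimizer with positive definite Hessian, [8] shows that $g>1$ suffices. Here $m(B_\epsilon)$ has exact order $\epsilon^{d/2}$, so Observation 2(b) and the proof of Observation 2(a) show that the exact range is $g\ge1$.

## 4. The critical cooling schedule

Assumption 3 holds throughout this section. Call $z$ an *$R$-local minimum* if no point of lower value can be reached from $z$ by finitely many steps of length at most $R$ inside $\{f\le f(z)\}$. This is Hajek's notion [7], for steps of length at most $R$.

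Call a nonempty compact set $M$ a *floor with value $a$* if $f=a$ on $M$ and $M$ is at distance greater than $R$ from the rest of $\{f\le a\}$. The set $X^*$ is a floor.

**REMARK 1.** The points reachable in the above way from an $R$-local minimum form a floor. For every floor $M$ there are points $z_1,\dots,z_J\in M$ and, for each small $b>0$, a compact neighbourhood $\Omega$ of $M$ in $X$ such that:

- $a\le f\le a+b$ on $\Omega$, and $\Omega\subseteq\bigcup_jS(z_j,R/2)$;
- if $x\in\Omega$, $y\in S(x,R)$ and $f(y)\le a+b$, then $y\in\Omega$.

We call $\Omega$ a *basin*. For $M=X^*$ it is $B_b$.

*Proof.* The reachability classes of the compact set $\{f\le a\}$ are relatively open. They are therefore finitely many, compact, and at mutual distances greater than $R$. This proves the first claim.

Choose $0<\delta\le R/4$ so that $M$ is at distance greater than $R+2\delta$ from the rest of $\{f\le a\}$. For small $b$, the set $\{f\le a+b\}$ lies within distance $\delta$ of $\{f\le a\}$. Let $\Omega$ be the part of it within distance $\delta$ of $M$, and let the balls $S(z_j,R/4)$ cover $M$. Both properties follow from the triangle inequality. ∎

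The next estimates involve a parameter $t\to0$, and we abbreviate $\lambda=\lambda(t)$. By (6), $\log(1/\mu(\eta t))=o(\lambda)$ for each fixed $\eta>0$. Letting $\eta\to0$ slowly, we can fix $u=u(t)$ with
$$t^2\le u=o(t),\qquad\mu(u)=e^{-o(\lambda)}.$$
Write $S_z=S(z,\rho(u))$. Note that $u/t^g=o(\lambda)$. Hence, for $\tau\ge t/2$, we have $\lambda(\tau)=O(\lambda)$, and increasing $\tau$ by $O(u)$ changes $\lambda(\tau)$ by $o(\lambda)$.

All terms $o(\lambda)$ are deterministic. They may depend on the problem data, on $t_1$, and on the fixed basins and finite sets of points in use. They do not depend on the time, the history or $\tau$. In the next two lemmas, $k\le\zeta$ are stopping times, $\zeta=\infty$ is allowed, and probabilities are conditional on $\mathcal F_k$.

**LEMMA 4.** *Let $\Omega$ be a basin of a floor with value $a$, and let $\tau\ge t/2$. Suppose that $Y_k\in\Omega$ and $f(Y_k)\le a+u$. Suppose also that $\hat f_h\ge a-\tau$ at all times $h\ge k$ preceding both $\zeta$ and the next exit from $\Omega$. Then this exit occurs by time $\min\{k+T,\zeta\}$ with probability at most $Te^{-\lambda(\tau)+o(\lambda)}$.*

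**LEMMA 5.** *Suppose that $t_h\ge t$ at all times involved.*

(a) *If $\|z-z'\|\le R$, $f(z')\le f(z)$ and $Y_k\in S_z$, then $Y_{k+2}\in S_{z'}$ with probability at least $e^{-o(\lambda)}$.*

(b) *Let $\|Y_k-z\|\le3R/4$. Suppose that $\hat f_h\le\ell$ for $k\le h<\zeta$, where $\ell$ is $\mathcal F_k$-measurable and $\tau=f(Y_k)-\ell\ge t/2$. Then, with probability at least $e^{-\lambda(\tau)-o(\lambda)}$, either $S_z$ is visited or $\zeta$ occurs within $o(\lambda)$ steps.*

These matching bounds lead to an estimate for the record in which neither the number nor the depth of the local minima affects the leading term.

**THEOREM 3.** *Under Assumptions 1–3 there is an integer $T_0=e^{\lambda+o(\lambda)}$ such that $P[f_k^*>u]\le2^{-\lfloor(k-1)/T_0\rfloor}$ whenever $t_k\ge t$.*

The three proofs are in Appendices C–E. We can now locate the threshold.

**THEOREM 4.** *Let Assumptions 1–3 hold, and put*
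$$\kappa_k=\frac{1}{\alpha(g-1)\,t_k^{g-1}\log k}.$$

(a) *If $\liminf\kappa_k<1$, then (2) holds for every starting point.*

(b) *If $\kappa_k\to\kappa\in[0,1)$, then $P[Y_k\notin B_\epsilon]\le k^{-\kappa+o(1)}$ for every $\epsilon>0$. For all sufficiently small $\epsilon$, $P[Y_k\notin B_\epsilon]=k^{-\kappa+o(1)}$.*

(c) *If $\liminf\kappa_k>1$, then every nonglobal $R$-local minimum has a neighbourhood $\Omega$, disjoint from $X^*$, such that the algorithm started in $\Omega$ stays there forever with positive probability. In particular, (2) fails from these starting points.*

*Proof.* Note that $\lambda(t_k)=\kappa_k\log k$. Fix a small $b$ and put $T=N\lceil\lambda^2/\mu(u)\rceil=e^{o(\lambda)}$.

If $f^*_{k-T}\le b/2$, Lemma 2 shows that $B_u$ is visited during $[k-T,k]$ except with probability $e^{-\gamma\lambda^2}$. If $t_{k-T}\le t$, Lemma 4 applies from the first such visit, with $\Omega=B_b$, $a=0$ and $\tau=t$. Hence
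$$t_{k-T}\le t\quad\Longrightarrow\quad P[Y_k\notin B_b]\le P[f^*_{k-T}>b/2]+e^{-\lambda+o(\lambda)}.\tag{8}$$

(a) Apply Theorem 3 with $t=t_k$, along a subsequence on which $\kappa_k$ stays below a constant smaller than $1$. Since the record is monotone, $f_k^*\to0$ almost surely. In (8), let $k\to\infty$ and then $t\to0$.

(b) Take $t=t_{\lceil k/2\rceil}$, so that $T=k^{o(1)}$. By Theorem 3, the first term on the right of (8) is at most $2^{-k^c}$ for some $c>0$ and all large $k$. This gives the upper bound.

For the lower bound, take $t=t_k$. From each point $z_j$ of Remark 1 for $X^*$, walk towards a maximizer of $f$ in steps of length at most $R/2$. Stop at the first point $w_j$ with $f(w_j)>0$, and put $\epsilon_0=\min_jf(w_j)/2$.

From any point of $B_b$, (5) gives a step into some $S_{z_j}$ with probability $e^{-o(\lambda)}$. Use Lemma 5(a) along the walk, and Lemma 5(b) for its last step, with $\ell$ equal to the current record minus $t$. Then $S_{w_j}$ is visited within $n=o(\lambda)$ steps with probability at least $e^{-\lambda-o(\lambda)}$.

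With probability at least $[q\mu(\epsilon_0)]^n=e^{-o(\lambda)}$, the remaining candidates of these $n$ steps all fall in $S(w_j,\rho(\epsilon_0))$, where $f\ge\epsilon_0$. Since $P[Y_{k-n}\in B_b]\to1$ by (a), the lower bound holds for $\epsilon<\epsilon_0$.

(c) Let $\Omega$ be a basin of the corresponding floor, with value $a>0$. Let $Y_1\in\Omega$, and let $\xi$ be the exit time. Before $\xi$ we have $\hat f_h\ge a-t_h$.

Put $\Omega_\delta=\Omega\cap\{f\le a+\delta\}$ for $0<\delta\le b$. From any point of $\Omega$, the next iterate lies in $\Omega_\delta$ with probability at least $q\mu(\delta)$. Indeed, a candidate in the appropriate ball $S(z_j,\rho(\delta))$ is accepted unless the current point is already in $\Omega_\delta$.

Fix $1<\kappa<\liminf\kappa_k$. For each large $k$, define $t$ by $\lambda(t)=\kappa\log(k/2)$, so that $t_h\le t$ for $h\ge k/2$. Put $u_k=u(t)$ and $T_k=\lceil\lambda^2/\mu(u_k)\rceil+1=k^{o(1)}$. For a large $k_0$, the event
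$$G=\{\xi>k_0,\ Y_{k_0}\in\Omega_{u_k}\text{ for all }k_0<k\le3k_0\}$$
has positive probability.

Condition on $G$, let $k>k_0$, and consider the times in $[\max\{k_0,k-T_k\},k)$. If this interval starts at $k_0$, then $k\le3k_0$, and its first iterate lies in $\Omega_{u_k}$. Otherwise, the probability of staying in $\Omega\setminus\Omega_{u_k}$ throughout it is at most $e^{-q\lambda^2}$. Lemma 4, applied from the first visit to $\Omega_{u_k}$ in the interval, gives
$$P[\xi=k\mid G]\le e^{-q\lambda^2}+T_ke^{-\lambda+o(\lambda)}=k^{-\kappa+o(1)},$$
uniformly in $k_0$. For large $k_0$, the sum over $k>k_0$ is smaller than $1$. ∎

Every sequence satisfying (4) has $\kappa_k\to0$. Under Assumption 3, its error probability for small $\epsilon$ thus decays more slowly than any power of $k$. By Observation 2(c) and Theorem 2(b), part (a) becomes false if $o$ is replaced by $O$ in Assumption 3.

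## 5. Conclusion

For a unique minimizer, and for stationary candidates with a null set of minimizers, the divergence of $\mathcal I$ decides whether slow cooling succeeds. Under Assumption 3, the choice $t_k=[\kappa\alpha(g-1)\log(k+1)]^{-1/(g-1)}$ with $0<\kappa<1$ succeeds without any knowledge of the problem, and the bound $1$ cannot be raised. These statements are asymptotic, and the lower order terms depend on the problem. We have not decided the case $\kappa=1$. Nor do we claim that $\mathcal I=\infty$ is sufficient when there are several minimizers and the candidates depend on the history.

## Appendix

### A. PROOF OF LEMMAS 1 AND 2

As in [8], we follow a chain of balls along a segment joining the current point to a fixed $x^*\in X^*$.

For Lemma 1, divide the segment into $N$ equal parts. Suppose that the current point $y$ is within $\rho(\delta)$ of a division point, and let $z$ be the next division point. Then $\|y-z\|\le5R/8$.

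If $f(z)\le f(y)+2\delta$, one step into $S(z,\rho(\delta))$ raises $f$ by at most $3\delta$. Otherwise, choose $w\in[y,z]$ with $f(w)=f(y)+2\delta$ and first step into $S(w,\rho(\delta))$, again raising $f$ by at most $3\delta$. There $f$ exceeds the record by at least $\delta$, so the temperature is at least $\alpha\delta^g$. Now step into $S(z,\rho(\delta))$.

Before time $k$ the temperature is at least $\alpha t_k^g$. By (5), in either case the passage has probability at least
$$[q\mu(\delta)]^2e^{-\Delta F/(\alpha\delta^g)}e^{-3\delta/(\alpha t_k^g)}.$$
The last ball lies in $B_\delta$. Repeating the argument on blocks of $2N$ steps gives the stated bound. Under (7), the bound tends to $0$ along a subsequence for each small $\delta$. Monotonicity of the record then gives almost sure convergence.

For Lemma 2, take $b$ so small that $B_b$ lies within distance $R/2$ of $X^*$. Outside $B_b$ the temperature is at least $\alpha(b/2)^g$. Divide the segment into $N-1$ equal parts, and follow the balls of radius $\rho(b)$ about the division points until $B_b$ is entered. By (5), this has probability bounded below by a positive constant.

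The point reached lies in $S(z,R/2)$ for some $z\in X^*$. Unless it is already in $B_\epsilon$, every candidate in $B_\epsilon\cap S(z,R/2)$ is accepted. Such a candidate is drawn with probability at least $qs(\epsilon)$. ∎

### B. PROOF OF LEMMA 3

We adapt the extremal subsequence argument from the renewal theorem of Erdős, Feller and Pollard [5]. Since $\Lambda(x)\le m(B_{f(x)})+\nu(f(x))$ off $X^*$, we may take $b$ so small that $Q\Lambda\le1/2$ on $B_b$. At points of $B_b$, the chain then stays put with probability at least $1/2$.

There is $\gamma'>0$ with the following property. From any $y\notin B_b$ and for any Borel set $C\subseteq X$, the $N$th step is an accepted move into $C$ with probability at least $\gamma'm(C)$.

To see this, choose $b'\le b$ such that $m(B_{b'})$ is less than half the measure of every $S(x,R/8)$. By additivity we may assume that $C\subseteq S(z,R/8)$ for some $z$. Divide $[y,z]$ into $N$ equal parts. Pass through the balls of radius $R/8$ about the intermediate points, avoiding $B_{b'}$, and then into $C$. The temperature along the way is at least $\alpha(b')^g$, which proves the property.

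Put $\phi_n(x)=P_0^n(x,X\setminus B_b)$ and $a_n=\sup_x\phi_n(x)$. Since $\phi_{n+1}=P_0\phi_n$, the sequence $a_n$ decreases to a limit $a$. Suppose that $a>0$.

From every point, the chain is in $B_b$ after $N$ steps with probability at least $c=\min\{2^{-N},\gamma'm(B_b)\}$. Hence
$$a_{n+N}\le a_n-c\,\big(a_n-\sup\nolimits_{B_b}\phi_n\big),$$
and there are $x_n\in B_b$ with $\phi_n(x_n)\to a$. The chain stays at $x_n$ for $j$ steps with probability at least $2^{-j}$, so
$$\phi_n(x_n)\le a_{n-j}-2^{-j}[a_{n-j}-\phi_{n-j}(x_n)].$$
Therefore $\phi_{n-j}(x_n)\to a$ for every fixed $j$.

Start the chain at $x_n$ and run it for $n$ steps. The events that the last accepted move is step $n-j$ are disjoint for different $j$. Their probabilities are at least
$$\phi_{n-j-N}(x_n)\,\gamma'\int_{B_b}(1-Q\Lambda)^j\,dm.$$
Sum over finitely many $j$, let $n\to\infty$, and then include all $j\ge0$. This gives $1\ge(a\gamma'/Q)\int_{B_b}dm/\Lambda=\infty$, a contradiction. ∎

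### C. PROOF OF LEMMA 4

We transform the objective by integrating the reciprocal temperature, as in [2, 4, 6]. Since no invariant measure is available, we then construct a Lyapunov function from the volumes of level sets.

Let $u<b$, and put $L=\lambda(\tau+u)-\lambda(\tau+b)$, so that $L\ge\lambda(\tau)-o(\lambda)$. Define
$$H(x)=\max\{0,\ \lambda(\tau+u)-\lambda(\tau+f(x)-a)\}\quad(x\in\Omega),\qquad H=L\ \text{ outside }\Omega.$$
At the times in question, the temperature at $x\in\Omega$ is at most $\alpha(f(x)-a+\tau)^g$. Therefore
$$\text{a candidate }y\in S(x,R)\text{ is accepted with probability at most }e^{H(x)-H(y)}.\tag{9}$$
Indeed, if $f(y)\le f(x)$, then $y\in\Omega$ and $H(y)\le H(x)$. If $f(y)>f(x)$, then
$$\frac{f(y)-f(x)}{c_h}\ge\int_{f(x)}^{f(y)}\frac{dw}{\alpha(w-a+\tau)^g}\ge H(y)-H(x),$$
because $f(y)>a+b$ when $y\notin\Omega$.

*A nested family of sets.* Put
$$U_j=\Omega\cap S(z_j,R/2),\qquad V_j(r)=m(U_j\cap\{H\le r\}),\qquad\Gamma=\log(1/\mu(u))=o(\lambda).$$
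Since $S_{z_j}\subseteq U_j\cap\{H=0\}$, we have $e^{-\Gamma}\le V_j(r)\le1$ for $r\ge0$. For integers $n\in[\Gamma,L]$, define
$$r_j(n)=\max\{r\ge0:V_j(r)\ge e^{r-n}\},\qquad v_j(n)=V_j(r_j(n)),$$
$$A_n=\bigcup_j\{x\in U_j:H(x)\le r_j(n)\}.$$
Monotonicity of $V_j$ shows that the maximum exists and that $v_j(n)=e^{r_j(n)-n}$. All of $r_j(n)$, $v_j(n)$ and $A_n$ are nondecreasing in $n$.

Let $d_n=e^n\int_{X\setminus A_n}e^{-H}\,dm$. If $y\in U_j\setminus A_n$, then $e^n<e^{H(y)}/V_j(H(y))$. If $y\notin\Omega$, then $e^n\le e^{H(y)}$. Summing geometric series gives
$$\sum_nd_n\le2+2\sum_j\int_{U_j}\frac{m(dy)}{V_j(H(y))}\le2+2J(1+\Gamma).$$
The last step uses $V_j\ge e^{-\Gamma}$ and $m\{y\in U_j:V_j(H(y))\le w\}\le w$ for all $w>0$.

Fix $\theta\in(0,1)$ and put $\delta=q(1-e^{\theta-1})/(eQ)$. Let $n_1<\dots<n_K$ be the indices with $d_n\le\delta$. The last display gives $K\ge L-o(\lambda)$. We shall bound the exit probability by $Te^{J\Gamma-\theta K}$. This is trivial for $K=0$, so assume $K\ge1$.

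*The Lyapunov function.* Define
$$W(x)=\sum_{l=1}^Kw_l\,\mathbf 1\{x\notin A_{n_l}\},\qquad w_l=\frac{e^{\theta l}}{\prod_jv_j(n_l)}.$$
Then $W(Y_k)=0$, and $W\ge e^{\theta K}$ outside $\Omega$. We bound the expected increment of $W$ from $x\in\Omega$. If $x$ lies in no $A_{n_l}$, then $W$ cannot increase.

Otherwise, let $p$ be the least index with $x\in A_{n_p}$. Choose $i$ with $x\in U_i$ and $H(x)\le r_i(n_p)$, so that $e^{H(x)}\le e^{n_p}v_i(n_p)$. By (9), for $l\ge p$ the probability of leaving $A_{n_l}$ is at most
$$Qe^{H(x)-n_l}d_{n_l}\le Q\delta\,v_i(n_p)\,e^{-(l-p)}.$$
Also $w_l\le w_pe^{\theta(l-p)}$. So the terms with $l\ge p$ contribute at most $(q/e)\,v_i(n_p)w_p$.

The terms with $l<p$ cannot increase. If $p\ge2$, then $H(x)>r_i(n_{p-1})$. Every candidate $y\in U_i$ with $H(y)\le r_i(n_{p-1})$ is then within distance $R$ of $x$ and has a lower function value, so it is accepted. The expected decrease of the term $l=p-1$ is thus at least
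$$q\,v_i(n_{p-1})w_{p-1}=\frac{q\,e^{\theta(p-1)}}{\prod_{j\ne i}v_j(n_{p-1})}\ge\frac qe\,v_i(n_p)w_p.$$

Hence the expected increment is nonpositive for $p\ge2$. For $p=1$ it is at most $(q/e)v_i(n_1)w_1\le e^{J\Gamma}$. Stopping at the exit or at $\min\{k+T,\zeta\}$, and using Markov's inequality, we bound the exit probability by
$$Te^{J\Gamma-\theta K}\le Te^{-\theta\lambda(\tau)+o(\lambda)}.$$
Since $\lambda(\tau)=O(\lambda)$ and $\theta<1$ is arbitrary, the lemma follows. ∎

### D. PROOF OF LEMMA 5

(a) Write $\rho=\rho(u)$. Let $w\in[z,z']$ be at distance $\min\{\rho/2,\|z-z'\|\}$ from $z$. Step into $S(w,\rho/4)\subseteq S_z$, and then into $S(z',\rho/4)$. Each step has length at most $R$ and raises $f$ by at most $2u$. By (5), each has probability at least $q4^{-d}\mu(u)e^{-2u/(\alpha t^g)}=e^{-o(\lambda)}$.

(b) Fix $\eta\in(0,1)$ and put $\tau_i=(1+\eta)^i\tau$. Let $n\ge0$ be the least integer with $\ell+\tau_{n+1}>f(z)$. Then $(1+\eta)^n\le1+2\Delta F/t$, so $n=O(\log(1/t))$.

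For $1\le i\le n$, choose $y_i\in[Y_k,z]$ with $f(y_i)=\ell+\tau_i$. We pass successively through
$$C_0=\{Y_k\},\qquad C_i=S(y_i,\rho(\eta^2\tau_i))\quad(1\le i\le n),\qquad C_{n+1}=S_z.$$
Points of consecutive sets are within distance $R$. For small $t$ and $0\le i\le n$, we have $f-\ell\ge(1-\eta^2)\tau_i$ on $C_i$ and $f-\ell\le(1+\eta^2)\tau_{i+1}$ on $C_{i+1}$. Before $\zeta$, the exponents $\Delta/c_h$ in (5) therefore sum to at most
$$\frac{\eta(1+\eta)^2}{\alpha(1-\eta^2)^g}\sum_{i\ge0}\tau_i^{1-g}=\beta(\eta)\lambda(\tau),\qquad\beta(\eta)=\frac{(g-1)\,\eta(1+\eta)^2}{(1-\eta^2)^g\,[1-(1+\eta)^{1-g}]}.$$

By (6), for every $\epsilon>0$ there is a constant $C(\epsilon)$ with $\log(1/\mu(\delta))\le\epsilon\lambda(\delta)+C(\epsilon)$ for all $\delta>0$. Summing over the geometric sequence $\eta^2\tau_i$ shows that $\prod_{i=1}^{n+1}q\,m(C_i)\ge e^{-o(\lambda)}$.

The required probability is thus at least $e^{-\beta(\eta)\lambda(\tau)-o(\lambda)}$. Finally, $\beta(\eta)\to1$ as $\eta\to0$. Letting $\eta\to0$ slowly enough with $t$ proves (b). ∎

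### E. PROOF OF THEOREM 3

Replacing $t_h$ by $\max\{t_h,t\}$ does not alter the first $k$ iterates, so assume that $t_h\ge t$ for all $h$. We show that, from any time and history, the expected time to visit $B_u$ is at most $e^{\lambda+o(\lambda)}$. Markov's inequality, applied on consecutive blocks, then gives the theorem.

Divide time into *phases*. If $\ell$ is the value of $\hat f_h$ at the start of a phase, the phase ends at the first time $\zeta$ with $|\hat f_\zeta-\ell|>u$ or $Y_\zeta\in B_u$. The total variation of $\{\hat f_h\}$ is at most $\Delta F+t_1$. So $B_u$ is visited after at most $1+(\Delta F+t_1)/u=e^{o(\lambda)}$ phases.

It therefore suffices to prove that, from any time in a phase, the phase ends within $e^{\lambda+o(\lambda)}$ steps with probability at least $e^{-o(\lambda)}$.

Say that a set is *reached* when it is visited or the phase ends. During the phase, $\hat f_h\le\ell+u$ and $f(Y_h)-(\ell+u)\ge t-2u$. Thus Lemma 5(b) applies with $\ell+u$ in place of $\ell$.

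**REMARK 2.** Fix $z,z'\in X$ with $\|z-z'\|\le R/2$. From $S_z$, the set $S_{z'}$ is reached within $e^{\lambda+o(\lambda)}$ steps with probability at least $e^{-o(\lambda)}$.

*Proof.* Put $a=f(z)$ and $\tau=a-\ell$. Since $S_z$ is occupied during the phase, $\tau\ge t-2u$. By Lemma 5(b),
$$\text{from }S_z,\ S_{z'}\text{ is reached in }o(\lambda)\text{ steps with probability at least }e^{-\lambda(\tau)-o(\lambda)}.\tag{10}$$
There are two cases.

1. *$z$ is not an $R$-local minimum.* Fix a sequence of steps of length at most $R$ that starts at $z$, stays at level $a$, and ends with a step to a point $w$ with $f(w)=a-\Delta<a$. If $\tau\ge\Delta$, then $\lambda(\tau)=O(1)$ and (10) suffices. If $\tau<\Delta$, repeated use of Lemma 5(a) leads to $S_w$ with probability at least $e^{-o(\lambda)}$. There $\hat f_h\le f(Y_h)-t<\ell+u-t<\ell-u$, so the phase has ended.

2. *$z$ is an $R$-local minimum.* Let $\Omega$ be a basin of its floor. From any point of $\Omega$, one step into some $S_{z_j}$ raises $f$ by at most $u$. A bounded number of applications of Lemma 5(a), along the floor, then leads to $S_z$. Together with (10), this shows that from anywhere in $\Omega$ the set $S_{z'}$ is reached within $n=o(\lambda)$ steps with probability at least $p=e^{-\lambda(\tau)-o(\lambda)}$.

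   On the other hand, apply Lemma 4 with $\tau+u$ in place of $\tau$. Starting from $S_z$, the probability of leaving $\Omega$ within $T$ steps during the phase is at most $Tp'$, where $p'=e^{-\lambda(\tau)+o(\lambda)}$.

   Let $K=\lceil1/(4np')\rceil$, and let $\pi$ be the probability of reaching $S_{z'}$ within $Kn$ steps. Fix $0\le i<K$. With probability at least $3/4-\pi$, after $i\cdot n$ steps the algorithm is in $\Omega$ and has not yet reached $S_{z'}$. It then does so in the next $n$ steps with probability at least $p$. These events are disjoint for different $i$, so $\pi\ge Kp\,(3/4-\pi)$. Hence
   $$\pi\ge\min\{1/2,\ Kp/4\}\ge e^{-o(\lambda)},\qquad Kn\le n+\frac1{4p'}\le e^{\lambda+o(\lambda)}.\qquad∎$$

To finish, fix a finite set $Z\subset X$ such that every point of $X$ is within distance $R/2$ of $Z$. Join each point of $Z$ to a fixed $x^*\in X^*$ by finitely many steps of length at most $R/2$.

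By Lemma 5(b), from any point the set $\bigcup_{z\in Z}S_z$ is reached in $o(\lambda)$ steps with probability at least $e^{-\lambda-o(\lambda)}$. By repetition, it is reached within $e^{\lambda+o(\lambda)}$ steps with probability at least $1/2$. A bounded number of applications of Remark 2 then reaches $S_{x^*}\subseteq B_u$. This takes at most $e^{\lambda+o(\lambda)}$ further steps and has probability at least $e^{-o(\lambda)}$. At that point the phase has ended, as required. ∎
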